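# Completing the Square: A Short Analysis of Web Link Selection with Multi-level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A web page has room for $L$ out of $K$ candidate links, and its operator wants high revenue without letting the total click-through rate fall below a threshold. Chen, Cai, Huang and Lui proved that their bandit algorithm **Con-UCB** has regret and constraint violation $O(L\sqrt{KT\ln(KT/\delta)})$ over $T$ rounds, with probability at least $1-\delta$. We give a shorter proof for the same algorithm. It uses one tail bound, which we derive from Markov's inequality, and imports no concentration result. It also yields the sharper explicit bound $111\sqrt{KLT\ln(8KT/\delta)}$ for all parameter values.

## 1 Introduction

A displayed link produces feedback twice: a visitor may click it, and a visitor who clicks may then buy something. The links that draw the most clicks need not earn the most, and neither quantity is known in advance. Chen et al. [2018] cast the choice of links as a multiple-play bandit problem with a constraint on clicks. In every round, their algorithm Con-UCB solves a linear program built from optimistic estimates and rounds the solution to a set of links. Their main theorem bounds both the lost revenue and the shortfall in clicks.

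Two features account for most of the work in its proof. First, the confidence radius depends on the very average whose error it must control. Second, the linear program concerns optimistic values of fractional selections, while the theorem concerns rewards actually received from rounded selections.

This paper shortens both parts. (i) We complete a square in the Con-UCB index (Section 4). On the square-root scale the radius no longer depends on the observed rewards, and the index can be bounded on each side in one line. (ii) In the analysis, we add to each received reward a *subsidy* equal to the overestimate in its index. The conditional mean of the subsidized reward dominates the optimistic value, so one lower-tail estimate handles rounding and reward noise together (Section 5). (iii) One elementary tail bound serves both steps. The result is a self-contained proof of the full theorem, with $\sqrt L$ in place of $L$ (Theorem 1).

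## 2 Related work

Link selection with multi-level feedback was posed as a constrained bandit problem by Cai et al. [2017]. The radius in Con-UCB comes from Kleinberg et al. [2008] and Badanidiyuru et al. [2013], and the optimistic linear program from Agrawal and Devanur [2014]. Sankararaman and Slivkins [2018] combine these tools with randomized rounding for semi-bandits with knapsacks. They pass from received rewards to optimistic values through three comparisons, and also use negative correlation of the rounding.

Later analyses of constrained learning, such as [Efroni et al., 2020; Bollini et al., 2026], treat algorithms whose reward bonuses have order $n^{-1/2}$ after $n$ samples, whatever has been observed. Their Hoeffding-type estimates do not cover Con-UCB, whose bonus can be as small as order $1/n$, up to a logarithm.

Our tail bound is classical in substance, and we claim no novelty for it. Its square-root form goes back to Okamoto [1959] for binomial variables. The exponential supermartingale behind it is that of Freedman [1973]. Kuszmaul and Qi [2021] advocate such multiplicative martingale bounds as a way to simplify the analysis of algorithms. The square-root scale has also been used to design indices based on the Hellinger distance [Liu et al., 2018; Yang et al., 2024].

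The closest work, and the simplest earlier proof of this theorem that we know, is that of Chen et al. [2018]. We keep two standard steps from it: optimism makes the optimal policy feasible, and inverse square roots of play counts are summed by Cauchy–Schwarz. The other steps change as follows.

| Task | Chen et al. [2018] | This paper |
|---|---|---|
| Justify the index | An imported empirical-radius inequality, then a lemma changing the denominator from $N$ to $N+1$ | Lemma 1 and a completed square |
| Control rounding and noise | Two Azuma–Hoeffding estimates per reward type, within a three-term comparison | One further use of Lemma 1 per reward type |
| Sum the estimation errors | A square-root sum and a harmonic sum | The square-root sum alone |

The dependence $\sqrt{KLT}$ already occurs in the leading term of their appendix, but comes there with an additive term from the harmonic sum. No such term arises here.

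## 3 Model

We use the model of Chen et al. [2018]. There are $K$ arms, an integer $1\le L\le K$, and a threshold $0<h<L$. In round $t=1,\dots,T$, the learner plays a set $\mathcal I_t$ of $L$ arms. For each $i\in\mathcal I_t$ it sees a first-level reward $a_i^t\in[0,1]$ and a second-level reward $b_i^t\in[0,1]$. Their product $g_i^t$ is the compound reward. The unknown means of $a_i^t$ and $g_i^t$ form vectors $\boldsymbol a$ and $\boldsymbol g$.

Throughout, the letter $r$ stands for either $a$ or $g$. Let $H_{t-1}$ be the history before the random draw of $\mathcal I_t$, including any tie-breaking by the learner. Rewards are drawn afresh in each round, so

$$\mathbb E[r_i^t\mid H_{t-1},\mathcal I_t]=r_i. \tag{1}$$

Apart from boundedness, this is the only property of the rewards that we use.

Let $\mathcal X=\{\boldsymbol x\in[0,1]^K:\sum_i x_i=L\}$. The benchmark $\boldsymbol x^*$ maximizes $\boldsymbol x^\top\boldsymbol g$ over those $\boldsymbol x\in\mathcal X$ with $\boldsymbol x^\top\boldsymbol a\ge h$. As in the original model, this program is taken to be feasible. Regret and violation are

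$$\mathrm{Reg}(T)=T\,{\boldsymbol x^*}^\top\boldsymbol g-\sum_{t=1}^T\sum_{i\in\mathcal I_t}g_i^t,
\qquad
\mathrm{Vio}(T)=\Big[Th-\sum_{t=1}^T\sum_{i\in\mathcal I_t}a_i^t\Big]_+,$$

where $[z]_+=\max\{z,0\}$.

## 4 Algorithm

Con-UCB has a parameter $\gamma$, which Chen et al. set to $72\ln(8KT/\delta)$. Let $N_i^t$ count the plays of arm $i$ before round $t$, and let $S_i^t$ be the total reward of type $r$ from those plays. With $n=N_i^t+1$ and $\bar r_i^t=S_i^t/n$, the index is

$$\hat r_i^t=\min\Big\{1,\ \bar r_i^t+2\sqrt{\gamma\bar r_i^t/n}+2\gamma/n\Big\}.$$

Completing the square gives the form that we use:

$$\hat r_i^t=\min\Big\{1,\ \frac{\big(\sqrt{S_i^t}+\sqrt\gamma\big)^2+\gamma}{n}\Big\}. \tag{2}$$

**Algorithm 1 (Con-UCB [Chen et al., 2018]).** In each round $t$:

1. Choose $\boldsymbol x_t\in\mathcal X$ to maximize $\boldsymbol x^\top\hat{\boldsymbol g}^t$ subject to $\boldsymbol x^\top\hat{\boldsymbol a}^t\ge h$. If the program is infeasible, take any point of $\mathcal X$.
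2. Draw $\mathcal I_t$ from $\boldsymbol x_t$ by dependent rounding.
3. Play $\mathcal I_t$ and update the counts and totals.

Dependent rounding [Gandhi et al., 2006] repeatedly transfers mass between two fractional coordinates until one of them reaches $0$ or $1$. The direction is random, with probabilities that make the expected transfer zero. Each step preserves the sum and the expectation of the vector and makes another coordinate integral. The coordinates ending at $1$ form $\mathcal I_t$, so

$$|\mathcal I_t|=L,\qquad \Pr(i\in\mathcal I_t\mid H_{t-1})=x_{t,i}. \tag{3}$$

## 5 Theoretical Analysis

We begin with the tail bound, apply it to the indices, and then prove the theorem.

**Lemma 1.** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)_{t=0}^T$. Put $p_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$, $S=\sum_tY_t$ and $P=\sum_tp_t$. For constants $p\ge0$ and $\gamma>0$,*

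$$\Pr\big(P\ge p,\ \sqrt S<\sqrt p-\sqrt\gamma\big)\le e^{-\gamma}, \tag{4}$$

$$\Pr\big(P\le p,\ \sqrt S>\sqrt p+\sqrt\gamma\big)\le e^{-\gamma}. \tag{5}$$

*Proof.* Let $u=\sqrt p$. Take $v=u-\sqrt\gamma$ for (4) and $v=u+\sqrt\gamma$ for (5). We may assume $u,v>0$: the event in (4) is empty if $v\le0$, and the event in (5) is null if $u=0$, because $S=0$ almost surely on $\{P=0\}$.

Set $\lambda=1-u/v$. Since $e^{-\lambda}\ge1-\lambda=u/v$, convexity gives $e^{\lambda y}\le1+(v/u-1)y$ for $y\in[0,1]$. Hence $\mathbb E[e^{\lambda Y_t}\mid\mathcal F_{t-1}]\le e^{(v/u-1)p_t}$. Successive conditioning yields $\mathbb E\,e^W\le1$, where

$$W=\Big(1-\frac uv\Big)S+\Big(1-\frac vu\Big)P=(u-v)\Big(\frac Pu-\frac Sv\Big).$$

On the event in (4) we have $P/u-S/v>u-v>0$. On the event in (5) we have $P/u-S/v<u-v<0$. In either case $W>(u-v)^2=\gamma$, which has probability at most $e^{-\gamma}$ by Markov's inequality. ∎

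**Lemma 2.** *Let $\gamma\ge1$. With probability at least $1-4K(T-1)e^{-\gamma}$, for both $r\in\{a,g\}$, all arms $i$ and all $t\le T$,*

$$0\le\hat r_i^t-r_i\le5\sqrt{\frac{\gamma}{N_i^t+1}}. \tag{6}$$

*Proof.* Fix $r$, $i$ and an integer $1\le m<T$. Apply Lemma 1 with $p=mr_i$ to the rewards from the first $m$ plays of arm $i$:

$$Y_\tau=r_i^\tau\,\mathbf 1\{i\in\mathcal I_\tau,\ N_i^\tau<m\},\qquad \mathcal F_{\tau-1}=\sigma(H_{\tau-1},\mathcal I_\tau),\qquad\mathcal F_T=H_T.$$

Whenever $N_i^t=m$, we have $S=S_i^t$ and, by (1), $P=p$. A union bound over $r$, $i$, $m$ and the two tails therefore gives, with the stated probability,

$$\Big|\sqrt{S_i^t}-\sqrt{N_i^t\,r_i}\Big|\le\sqrt\gamma\qquad\text{for all }r,i,t,$$

the case $N_i^t=0$ being trivial. On this event, with $n=N_i^t+1$, the numerator $U$ in (2) satisfies

$$U\ge N_i^t\,r_i+\gamma\ge nr_i,$$

$$\sqrt U\le\sqrt{S_i^t}+\sqrt{2\gamma}\le\sqrt{nr_i}+(1+\sqrt2)\sqrt\gamma.$$

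Since $r_i\le1$, it follows that $0\le\sqrt{\hat r_i^t}-\sqrt{r_i}\le\frac52\sqrt{\gamma/n}$. Multiplying by $\sqrt{\hat r_i^t}+\sqrt{r_i}\le2$ gives (6). ∎

**Theorem 1.** *Let $T\ge1$, $\delta\in(0,1)$ and $\gamma\ge\ln(4KT/\delta)$. With probability at least $1-\delta$, Con-UCB satisfies*

$$\max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}\le13\sqrt{\gamma KLT}.$$

*In particular, for $\gamma=72\ln(8KT/\delta)$, both quantities are at most*

$$111\sqrt{KLT\ln\frac{8KT}{\delta}}=O\Big(L\sqrt{KT\ln\frac{KT}{\delta}}\Big),$$

*which gives Theorem 1 of Chen et al. [2018].*

*Proof.* Note that $\gamma>1$, and let $E$ be the event of Lemma 2. Define the per-round targets $c_a=h$ and $c_g={\boldsymbol x^*}^\top\boldsymbol g$, both in $[0,L]$. On $E$ the indices dominate the means. Thus $\boldsymbol x^*$ is feasible in every round and has optimistic value at least $c_g$, so

$$\boldsymbol x_t^\top\hat{\boldsymbol r}^t\ge c_r\qquad\text{for all }t\text{ and both }r. \tag{7}$$

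Fix $r$. Define the subsidy $w_i^t=[\hat r_i^t-r_i]_+\in[0,1]$ and the normalized subsidized reward

$$Y_t=\frac1{2L}\sum_{i\in\mathcal I_t}(r_i^t+w_i^t)\in[0,1].$$

These variables are defined whether or not $E$ occurs, and $w_i^t$ is determined by $H_{t-1}$. By (1) and (3),

$$\mathbb E[Y_t\mid H_{t-1}]=\frac1{2L}\sum_{i=1}^Kx_{t,i}(r_i+w_i^t)\ge\frac{\boldsymbol x_t^\top\hat{\boldsymbol r}^t}{2L}.$$

Apply (4) with $\mathcal F_t=H_t$ and $p=Tc_r/(2L)\le T/2$. By (7), $E\subseteq\{P\ge p\}$. So on $E$, outside an event of probability at most $e^{-\gamma}$, we have $\sqrt S\ge\sqrt p-\sqrt\gamma$, and therefore

$$S\ge2\sqrt{pS}-p\ge p-2\sqrt{\gamma p}\ge p-\sqrt{2\gamma T}.$$

Multiplying by $2L$ and rearranging gives

$$Tc_r-\sum_{t=1}^T\sum_{i\in\mathcal I_t}r_i^t\le3L\sqrt{\gamma T}+\sum_{t=1}^T\sum_{i\in\mathcal I_t}w_i^t. \tag{8}$$

On $E$, the $n$th play of an arm receives a subsidy of at most $5\sqrt{\gamma/n}$, by (6). There are $LT$ plays in all, so $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and Cauchy–Schwarz give

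$$\sum_{t=1}^T\sum_{i\in\mathcal I_t}w_i^t\le10\sqrt\gamma\sum_{i=1}^K\sqrt{N_i^{T+1}}\le10\sqrt{\gamma KLT}.$$

As $L\le K$, the right side of (8) is at most $13\sqrt{\gamma KLT}$. This bounds the regret when $r=g$ and the violation when $r=a$. The total failure probability is at most

$$\big(4K(T-1)+2\big)e^{-\gamma}\le4KTe^{-\gamma}\le\delta.$$

The last assertion follows from $13\sqrt{72}<111$ and $\sqrt L\le L$. ∎

## 6 Conclusion

The regret and violation guarantees of Con-UCB follow from one square-root tail bound, applied first to the rewards of each arm and then to the subsidized reward of the whole page. The proof leaves the algorithm unchanged and works for any rounding procedure satisfying (3). It also shows that the original value $\gamma=72\ln(8KT/\delta)$ can be lowered to $\ln(4KT/\delta)$.

## References

[Agrawal and Devanur, 2014] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *EC*, 2014. arXiv:1402.5758.

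[Badanidiyuru et al., 2013] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013.

[Bollini et al., 2026] M. Bollini, G. Genalti, F. E. Stradi, M. Castiglioni, and A. Marchesi. Replicable constrained bandits. arXiv:2602.14580, 2026.

[Cai et al., 2017] K. Cai, K. Chen, L. Huang, and J. C. S. Lui. Multi-level feedback web links selection problem: Learning and optimization. arXiv:1709.02664, 2017.

[Chen et al., 2018] K. Chen, K. Cai, L. Huang, and J. C. S. Lui. Beyond the click-through rate: Web link selection with multi-level feedback. In *IJCAI*, 2018. arXiv:1805.01702.

[Efroni et al., 2020] Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

[Freedman, 1973] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

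[Gandhi et al., 2006] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53(3):324–360, 2006.

[Kleinberg et al., 2008] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

[Kuszmaul and Qi, 2021] W. Kuszmaul and Q. Qi. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077, 2021.

[Liu et al., 2018] F. Liu, S. Wang, S. Buccapatnam, and N. Shroff. UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits. arXiv:1804.05929, 2018.

[Okamoto, 1959] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

[Sankararaman and Slivkins, 2018] K. A. Sankararaman and A. Slivkins. Combinatorial semi-bandits with knapsacks. In *AISTATS*, 2018. arXiv:1705.08110.

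[Yang et al., 2024] R. Yang, J. Wang, and A. Mullhaupt. Hellinger-UCB: A novel algorithm for stochastic multi-armed bandit problem and cold start problem in recommender system. arXiv:2404.10207, 2024.
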